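# Lower Bounds for Adaptive Pareto Descent on Nonsmooth Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multi-objective methods reweight the gradients at every step so that all objectives decrease to first order. In their work on fair PCA, Kamani, Haddadpour, Forsati and Mahdavi state an $O(1/\sqrt T)$ guarantee for the minimum-norm weights on convex Lipschitz objectives. We show that this guarantee fails without smoothness: on two fixed objectives in $\mathbb R^4$, the method stays a constant away from Pareto optimality for all sufficiently small steps. The obstruction is general. With small constant steps, a continuous rule that computes convex weights from the Gram matrix of the gradients has vanishing worst-case error only if it is constant. For deterministic methods whose directions satisfy a sufficient descent condition, memory and arbitrary step sizes do not help. Finally, we determine the worst-case error of the best iterate of the constant-step minimum-norm method when the gradients are also $\nu$-Hölder. With the step size of Kamani et al., it is $O(1/\sqrt T)$ exactly when $\nu\ge 1/2$.

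## 1 Introduction

Learning systems are often trained against several losses at once, such as an accuracy loss and a fairness penalty for each protected group. The classical approach fixes a weight for each loss and minimizes the sum. Since good weights are hard to guess, a popular alternative recomputes them at each iteration from the current gradients.

Kamani et al. (2019) build their fair PCA algorithm on this idea. They move against the shortest vector in the convex hull of the gradients, and present the adaptive weights as an advantage over Lagrangian methods. Their Theorem 2 is stated for general convex $L$-Lipschitz objectives. With step $\eta=R/(L\sqrt T)$, it asserts that

$$\sum_{i=1}^m\bar\lambda_i\big(f_i(\mathbf U_T)-f_i(\mathbf U^*)\big)\le \frac{RL}{2\sqrt T},\tag{1}$$

where $\mathbf U^*$ is Pareto optimal, $R=\|\mathbf U_1-\mathbf U^*\|$, and $\bar{\boldsymbol\lambda}$ is the average of the weights used.

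This would give adaptive weights the usual guarantee of the subgradient method. However, their appendix assumes Lipschitz gradients, and the proof uses that every objective decreases at every step. The subgradient method needs neither property, so one might hope to remove both. We show that this is impossible, even with other adaptive rules, and we find how much smoothness is needed. Table 1 summarizes the results.

| Source | Convex objectives | Weights | Steps | Error |
|---|---|---|---|---|
| Classical | Lipschitz | fixed | $R/(L\sqrt T)$ | $O(T^{-1/2})$ |
| Fliege et al. (2019) | Lipschitz gradients | minimum norm | line search | $O(T^{-1})$ |
| Kamani et al. (2019), as stated | Lipschitz | minimum norm | $R/(L\sqrt T)$ | $O(T^{-1/2})$ |
| **Theorem 2** | Lipschitz | any nonconstant continuous Gram rule | small, constant | $\Omega(1)$ |
| **Theorem 3** | Lipschitz | any deterministic sufficient descent method | arbitrary | $\Omega(1)$ |
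| **Corollary 2** | Lipschitz, $\nu$-Hölder gradients | minimum norm | $R/(L\sqrt T)$ | $\Theta\big(T^{-\min\{\frac12,\frac{\nu}{2-2\nu}\}}\big)$ |

*Table 1: Worst-case error after $T$ iterations. Rows two and three bound a weighted difference of values as in (1). The other rows concern the Pareto gap of the best iterate (Definition 1).*

**Contributions.**

- We give a four-dimensional counterexample to (1), valid on an open set of starting points. A variant has Lipschitz gradients and fails because each step is followed by a projection.
- We prove that among continuous rules based on the Gram matrix, run with small constant steps, only fixed weights have vanishing worst-case error.
- We prove a constant lower bound for deterministic sufficient descent methods with arbitrary memory and step sizes.
- We give matching upper and lower bounds for the constant-step minimum-norm method for every Hölder exponent $\nu\in[0,1)$.

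## 2 Related Work

The minimum-norm direction was developed by Fliege and Svaiter (2000) and Désidéri (2012), and brought to multi-task learning by Sener and Koltun (2018). For smooth convex objectives, Fliege et al. (2019) obtain an $O(1/T)$ rate. Hu et al. (2026) extend it to other directions in the convex hull of the gradients, assuming smoothness and monotone objective values. The lower bounds of Sampaio (2025) concern smooth problems and tend to zero with $T$.

For nonsmooth objectives, the continuous dynamics of Attouch et al. (2015) use entire subdifferentials, and the method of Gebken and Peitz (2021) collects subgradients from nearby points. Bello Cruz (2013) analyzes a vector subgradient method under an additional hypothesis on the generated sequence. We study methods that combine one current subgradient per objective, with no such hypothesis.

The closest negative results are stochastic. Liu and Vicente (2024) observe that noise biases the minimum-norm direction, and Zhou et al. (2022) show that it can prevent convergence; see Chen (2026) for recent upper bounds. We borrow the idea that extra gradient components distort the weights. In our setting, however, these components must be exact gradients of convex functions.

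Our high-dimensional instances use maxima of affine functions on fresh coordinates, a device of Nemirovski and Yudin (1983). Our upper bound adapts the usual monotone analysis, given for one Hölder-smooth objective by Yashtini (2016).

## 3 Problem Formulation

We regard the decision variable $\mathbf U$ as a vector in $\mathbb R^n$ with the Euclidean norm. The simplex of weights is $\Delta_m$, and $\mathbf 1=(1,1,1)^\top$.

### 3.1 Adaptive Pareto descent

Let $f_1,\dots,f_m$ be convex. At $\mathbf U_t$, an oracle returns their values and one subgradient $\mathbf G_i^{(t)}$ of each. We consider updates

$$\mathbf U_{t+1}=\mathbf U_t+\eta_t\mathbf D_t,\qquad \mathbf D_t=-\sum_{i}\lambda_i^{(t)}\mathbf G_i^{(t)},\qquad \boldsymbol\lambda^{(t)}\in\Delta_m,\quad\eta_t>0.\tag{2}$$

The *minimum-norm method* chooses the weights that minimize $\|\mathbf D_t\|$. This is the recursion analyzed in the proof of (1). Its optimality condition is

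$$\langle \mathbf D_t,\mathbf G_i^{(t)}\rangle\le-\|\mathbf D_t\|^2\quad\text{for all } i.\tag{3}$$

We measure error by the merit function of Tanabe et al. (2024), restricted to a ball.

**Definition 1 (Pareto Gap).**
$$\operatorname{Gap}_R(\mathbf U)=\max_{\|\mathbf V-\mathbf U_1\|\le R}\ \min_i\big(f_i(\mathbf U)-f_i(\mathbf V)\big).$$

A gap of $c>0$ means that a single point of the ball improves every objective by at least $c$.

### 3.2 Two classes of methods

**Definition 2 (Gram Rule).** A Gram rule is a map $\Lambda$ from positive semidefinite $m\times m$ matrices to $\Delta_m$. It sets $\boldsymbol\lambda^{(t)}=\Lambda\big([\langle\mathbf G_i^{(t)},\mathbf G_j^{(t)}\rangle]_{i,j}\big)$.

**Definition 3 (Sufficient Descent).** For $\theta\in(0,1]$, a $\theta$-descent method chooses $\boldsymbol\lambda^{(t)}$ and $\eta_t$ deterministically from the oracle answers at $\mathbf U_1,\dots,\mathbf U_t$, subject to
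$$\langle \mathbf D_t,\mathbf G_i^{(t)}\rangle\le-\theta\|\mathbf D_t\|^2\quad\text{for all } i.$$
The method may know $L$, $R$ and $T$.

The minimum-norm weights form a Gram rule that is continuous on positive definite matrices, and they satisfy Definition 3 with $\theta=1$.

Kamani et al. also recommend normalizing the gradients. For two nonzero gradients, this gives weights proportional to $1/\|\mathbf G_i\|$, after absorbing a scalar into the step. Then $\lambda_i\langle\mathbf D,\mathbf G_i\rangle=-\|\mathbf D\|^2/2$, so this variant is a $\frac12$-descent method.

## 4 Limits of Adaptive Weights

All our instances start from one smooth problem in three variables. We then add variables that barely affect the objective values, but whose gradients control the weights.

### 4.1 A smooth core

Let $\mathbf M=\operatorname{diag}(1,2,3)$ and $\|\mathbf x\|_{\mathbf M}^2=\mathbf x^\top\mathbf M\mathbf x$. Define

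$$\chi(s)=\max_{0\le\sigma\le3}\Big(\sigma s-\frac{\sigma^2}{2}\Big),\qquad \varphi_u(\mathbf x)=\chi(\|\mathbf x\|_{\mathbf M})-u\langle\mathbf 1,\mathbf x\rangle .$$

The core objectives are $\varphi_{+1}$ and $\varphi_{-1}$. Combining them with weights $(\frac{1+u}2,\frac{1-u}2)$ gives $\varphi_u$. On $\mathcal Q=\{\|\mathbf x\|_{\mathbf M}<3\}$ we have $\nabla\varphi_u(\mathbf x)=\mathbf M\mathbf x-u\mathbf 1$. Put

$$\mathbf x^u=u\mathbf M^{-1}\mathbf 1,\qquad\mathcal S=\{\mathbf x^u:|u|\le1\}.$$

**Lemma 1 (Domination).** For $|u|\le1$, the function $\varphi_u$ is convex, coercive and $7$-Lipschitz, with unique minimizer $\mathbf x^u$. For every $\mathbf x$, some point of $\mathcal S$ improves both core objectives by at least $\frac12\min\{1,\operatorname{dist}(\mathbf x,\mathcal S)^2\}$.

It therefore suffices to keep $\mathbf x$ away from $\mathcal S$. With small steps, an arbitrarily narrow range of weights achieves this.

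**Lemma 2 (Stable Cycle).** Let $a>0$ and $[u_0-a,u_0+a]\subseteq[-1,1]$. There are a polynomial $\omega$ and a closed curve $\Gamma\subset\mathcal Q\setminus\mathcal S$, with $|\omega-u_0|<a$ on $\Gamma$, such that the following holds. For every neighborhood $\mathcal N$ of $\Gamma$, there are an open neighborhood $\mathcal N_0$ of $\Gamma$ and $\tau>0$ such that every sequence

$$\mathbf x_1\in\mathcal N_0,\qquad \mathbf x_{t+1}=\mathbf x_t+s_t\big(\omega(\mathbf x_t)\mathbf 1-\mathbf M\mathbf x_t+\mathbf e_t\big),\qquad 0\le s_t\le\tau,$$

stays in $\mathcal N$, provided $\|\mathbf e_t\|\le\tau$ for as long as it has not left $\mathcal N$.

With the full range of weights, the steps may be arbitrary.

**Lemma 3 (Evasion).** There are absolute constants $\kappa,c_1\in(0,1)$ for the following game, which starts at $\mathbf x=\mathbf 1$. In each round an adversary announces $\hat u\in[-1,1]$. Its opponent then moves to $\mathbf x-s\nabla\varphi_u(\mathbf x)$, with any $s\ge0$ and any $|u-\hat u|\le\kappa$. The adversary can maintain $\operatorname{dist}(\mathbf x,\mathcal S)\ge c_1$ forever.

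*Proof.* All three lemmas are proved in Appendix A. ∎

### 4.2 A fixed counterexample

**Theorem 1 (Cycling).** There are two convex, coercive, Lipschitz objectives on $\mathbb R^4$, a nonempty open set of starting points, and constants $c,\eta_0>0$ with the following properties. The objectives are differentiable off one hyperplane, on which the oracle returns the limiting gradients from a fixed side.

(a) For all steps $\eta_t\le\eta_0$, every iterate of the minimum-norm method is worse than some Pareto optimal point by at least $c$ in both objectives.

(b) The point $\mathbf U^*=\mathbf 0$ is Pareto optimal. With $\eta=R/(L\sqrt T)$, the left side of (1) is at least $c$ for all large $T$.

(c) For a fixed schedule as in (a), the iterates from almost every starting point in the open set never meet the hyperplane.

*Proof.* See Appendix B. ∎

Part (a) includes diminishing steps such as $\eta_0/\sqrt t$. Part (c) shows that the choice of subgradient plays no role.

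The algorithm of Kamani et al. also projects after choosing its direction. This can have the same effect as a kink, even for a convex feasible set.

**Corollary 1 (Projection).** There are two convex objectives on $\mathbb R^4$ with Lipschitz gradients, a half-space, and a starting point with the following property. If every minimum-norm step is followed by projection onto the half-space, then Theorem 1(a) holds for the constrained problem.

### 4.3 General impossibility results

**Theorem 2 (Fixed Weights Are Necessary).** Let $\Lambda$ be a Gram rule for $m\ge2$ objectives that is continuous on positive definite matrices.

(a) If $\Lambda$ is constant, then on convex $L$-Lipschitz objectives the step $R/(L\sqrt T)$ gives $\min_{t\le T}\operatorname{Gap}_R(\mathbf U_t)\le RL/\sqrt T$.

(b) If $\Lambda$ is not constant on positive definite matrices, there are $L,R,c,\eta_0>0$, depending only on $\Lambda$, such that the following holds. For every constant step $\eta\le\eta_0$ and every $T$, there are convex $L$-Lipschitz objectives on $\mathbb R^{2mT+3}$ and a starting point for which
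$$\operatorname{Gap}_R(\mathbf U_t)\ge c\qquad\text{for all }t\le T.$$

*Proof.* See Appendix C. ∎

Thus any continuous dependence on the Gram matrix, however slight, destroys the worst-case guarantee. The next theorem removes the restrictions on memory and step sizes for methods that insist on descent.

**Theorem 3 (Arbitrary Step Sizes).** There is an absolute constant $c>0$ such that the following holds. For all $L,R>0$, every $T$, and every $\theta$-descent method on $\mathbb R^{2T+3}$, there are two convex $L$-Lipschitz objectives with
$$\operatorname{Gap}_R(\mathbf U_t)\ge c\,\theta LR\qquad\text{for all }t\le T.$$

*Proof.* See Appendix D. ∎

The starting point always has gap at most $LR$. For fixed $\theta$, no number of iterations improves this trivial guarantee by more than a constant factor.

**Remark 1.** In Theorems 2(b) and 3, each objective attains its minimum and is differentiable at all $T$ iterates.

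## 5 Sharp Convergence Rates

### 5.1 Hölder gradients

Fix $\nu\in[0,1)$ and $L,H,R>0$. Consider convex $L$-Lipschitz objectives whose subgradients $\mathbf G,\mathbf G'$ at $\mathbf U,\mathbf U'$ satisfy

$$\|\mathbf G-\mathbf G'\|\le H\|\mathbf U-\mathbf U'\|^\nu,$$

with $0^0=1$. Let $W(\eta,T)$ be the supremum of $\min_{t\le T}\operatorname{Gap}_R(\mathbf U_t)$ over this class, for the minimum-norm method with constant step $\eta$.

**Theorem 4 (Exact Order).** For $m\ge2$, $n\ge4$, $T\ge2$ and $\eta\le R/L$,

$$W(\eta,T)\asymp R\cdot\min\Big\{L,\ \frac{R}{\eta T}+(H\eta^\nu)^{1/(1-\nu)}\Big\},$$

with constants depending only on $\nu$.

*Proof.* See Appendix E. ∎

Substituting the step size of (1), or minimizing over $\eta$, gives the following.

**Corollary 2 (Smoothness Threshold).** For fixed $\nu,L,H,R$, the step $\eta=R/(L\sqrt T)$ gives

$$W(\eta,T)=\Theta\Big(T^{-\min\{1/2,\ \nu/(2-2\nu)\}}\Big).$$

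This is $O(1/\sqrt T)$ if and only if $\nu\ge1/2$. The best constant step $\eta\le R/L$ gives $\Theta(T^{-\nu})$.

### 5.2 Comparison with other approaches

Fixed weights achieve $O(T^{-1/2})$ for every $\nu$, and $O(T^{-(1+\nu)/2})$ with tuned steps (Nesterov, 2015). The constant-step minimum-norm method is therefore polynomially slower for every $\nu<1$.

The reason is that a single objective tolerates oscillation across a sharp valley, at a cost proportional to the step length. With adaptive weights, the oscillating gradients also decide the motion *along* the valley. The resulting error does not shrink with the step length.

Our instances belong to the general convex setting of (1) and are not PCA instances. The results do not cover randomized methods, line searches that evaluate trial points, or directions that combine gradients from different iterates.

## 6 Conclusion

The $O(1/\sqrt T)$ guarantee for minimum-norm Pareto descent does not extend to convex Lipschitz objectives. With the step size of Kamani et al., the best iterate attains that rate precisely from Hölder exponent $1/2$ onward. On Lipschitz objectives, neither another adaptive continuous Gram rule with small constant steps nor a deterministic sufficient descent method restores convergence. The best rate under variable steps for $\nu>0$ remains open, as does a characterization of the convergent rules with memory.

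## References

- H. Attouch, G. Garrigos, X. Goudou. A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions. *J. Math. Anal. Appl.*, 2015.
- J. Y. Bello Cruz. A subgradient method for vector optimization problems. *SIAM J. Optim.*, 2013.
- L. Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: a proof by AI. arXiv:2607.18174, 2026.
- J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.
- J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 2000.
- J. Fliege, A. I. F. Vaz, L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.*, 2019.
- B. Gebken, S. Peitz. An efficient descent method for locally Lipschitz multiobjective optimization problems. *J. Optim. Theory Appl.*, 2021.
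- Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
- M. M. Kamani, F. Haddadpour, R. Forsati, M. Mahdavi. Efficient fair principal component analysis. arXiv:1911.04931, 2019.
- S. Liu, L. N. Vicente. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. *Ann. Oper. Res.*, 2024.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 2015.
- P. R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv preprint, 2025.
- O. Sener, V. Koltun. Multi-task learning as multi-objective optimization. *NeurIPS*, 2018.
- H. Tanabe, E. H. Fukuda, N. Yamashita. New merit functions for multiobjective optimization and their properties. *Optimization*, 2024.
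- M. Yashtini. On the global convergence rate of the gradient descent method for functions with Hölder continuous gradients. *Optim. Lett.*, 2016.
- S. Zhou, W. Zhang, J. Jiang, W. Zhong, J. Gu, W. Zhu. On the convergence of stochastic multi-objective gradient manipulation and beyond. *NeurIPS*, 2022.

## A Proofs of Lemmas 1–3

With $\rho=\max\{1,\|\mathbf x\|_{\mathbf M}/3\}$, we have $\nabla\varphi_u(\mathbf x)=\mathbf M\mathbf x/\rho-u\mathbf 1$. Also

$$\langle\mathbf 1,\mathbf x^u\rangle=\tfrac{11}6u,\qquad \|\mathbf x^u\|_{\mathbf M}^2=\tfrac{11}6u^2,\qquad \|\mathbf x^u\|=\tfrac76|u|,\qquad |\langle\mathbf 1,\mathbf x\rangle|\le\sqrt{\tfrac{11}6}\,\|\mathbf x\|_{\mathbf M}.\tag{4}$$

We use the standard controller coordinates $(z,q,p)$, defined by

$$\mathbf x=(p+5q+6z,\ p+4q+3z,\ p+3q+2z)^\top .$$

In these coordinates $\mathbf x^u=(u/6,0,0)$ and $\mathbf 1=(0,0,1)$. Direct substitution shows that $-\rho\nabla\varphi_u(\mathbf x)$ has coordinates

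$$(q,\ p,\ v),\qquad v=\rho u-6z-11q-6p.\tag{5}$$

### Proof of Lemma 1

The function $\chi$ is convex and nondecreasing, so $\varphi_u$ is convex. It is coercive by (4), and $\|\nabla\varphi_u\|\le4\sqrt3<7$.

If $\|\mathbf x-\mathbf x^u\|_{\mathbf M}\le1$, then $\mathbf x\in\mathcal Q$ and $\varphi_u(\mathbf x)-\varphi_u(\mathbf x^u)=\frac12\|\mathbf x-\mathbf x^u\|_{\mathbf M}^2$. Otherwise the difference is at least $\frac12$, by convexity. This identifies the minimizer and gives

$$\varphi_u(\mathbf x)-\varphi_u(\mathbf x^u)\ge\tfrac12\min\{1,\operatorname{dist}(\mathbf x,\mathcal S)^2\}.$$

Now let $u$ be the point of $[-1,1]$ nearest to $\frac6{11}\langle\mathbf 1,\mathbf x\rangle$. Then $(u\mp1)\langle\mathbf 1,\mathbf x-\mathbf x^u\rangle\ge0$ for both signs. Hence $\varphi_{\pm1}(\mathbf x)-\varphi_{\pm1}(\mathbf x^u)\ge\varphi_u(\mathbf x)-\varphi_u(\mathbf x^u)$. ∎

### Proof of Lemma 2

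Let $(z,q,p)$ be the coordinates of $\mathbf x-\mathbf x^{u_0}$. The forms $A=z+q$, $B=q+p$ and $C=z+p$ are again coordinates. For a small $r>0$, put

$$E=A^2+B^2-r^2,\qquad \omega=u_0+5A+5B-EB,\qquad \Gamma=\{E=C=0\}.$$

If $p=q=C=0$, then $A=B=0$, so $\Gamma$ misses $\mathcal S$. For small $r$, we have $\Gamma\subset\mathcal Q$ and $|\omega-u_0|<a$ on $\Gamma$.

By (5), the equation $\dot{\mathbf x}=\omega\mathbf 1-\mathbf M\mathbf x$ becomes an oscillator of van der Pol type:

$$\dot A=B,\qquad \dot B=-A-EB,\qquad \dot C=-C-EB,\qquad\text{so}\qquad\dot E=-2B^2E.$$

Thus $|E|$ is nonincreasing. In the region $|E|\le r^2/2$, no solution has $B\equiv0$, so LaSalle's invariance principle gives $E\to0$. The equation for $C$ then gives $C\to0$ and $|C(t)|\le\max\{|C(0)|,2r|E(0)|\}$. Therefore $\Gamma$ is asymptotically stable, and attracts a compact neighborhood uniformly.

Choose $\delta>0$ so small that the closed $\delta$-neighborhood of $\Gamma$ is attracted uniformly, and its forward orbit lies in a compact subset of the interior of $\mathcal N$. Let $\mathcal N_0$ be the open $\delta$-neighborhood. There is a time $t_*>0$ after which all these solutions are within $\delta/2$ of $\Gamma$.

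The sequence in the lemma is a perturbed Euler scheme. By Grönwall's inequality, it stays within $O(\tau)$ of the solution from the same point while the elapsed time $\sum s_t$ is at most $t_*+1$. For small $\tau$, it therefore remains in $\mathcal N$, and is back in $\mathcal N_0$ when the elapsed time first reaches $t_*$. Repeating the argument proves the lemma. ∎

### Proof of Lemma 3

Let $\mathcal B(s)=\{|z|\le\frac16+s,\ |q|\le s,\ |p|\le s\}$, a neighborhood of $\mathcal S$. Fix $b=10^{-4}$. Then $\mathcal B(b)\subset\mathcal Q$, and the game starts outside $\mathcal B(b)$.

**Step 1: moves from outside $\mathcal B(b)$.** We claim that there is $\kappa\in(0,b]$ such that, for every $\mathbf x\notin\mathcal B(b)$, one of the announcements $\hat u=\pm1$ keeps the next point outside $\mathcal B(\kappa)$.

Suppose not. Then there are $\mathbf x_j\notin\mathcal B(b)$, $u_j^\pm\to\pm1$ and $s_j^\pm\ge0$ such that both points $\mathbf x_j-s_j^\pm\nabla\varphi_{u_j^\pm}(\mathbf x_j)$ approach $\mathcal S$. After passing to a subsequence, one of two cases holds.

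*Case 1: $\mathbf x_j\to\mathbf x$.* Then $\mathbf x\notin\mathcal S$, so $\nabla\varphi_{\pm1}(\mathbf x)\ne\mathbf 0$ and the $s_j^\pm$ are bounded. By (5), there are $s_\pm\ge0$ with

$$|z+s_\pm q|\le\tfrac16,\qquad q+s_\pm p=0,\qquad p+s_\pm v_\pm=0,$$

where $v_+-v_-=2\rho$. If $p=0$, then $q=0$ and $\mathbf x\in\mathcal S$. If $p\neq0$, then $s_+=s_-\ne0$, which forces $v_+=v_-$. Both conclusions are contradictions.

*Case 2: $\|\mathbf x_j\|\to\infty$ and $\mathbf x_j/\|\mathbf x_j\|_{\mathbf M}\to\hat{\mathbf x}$.* The gradients converge to $3\mathbf M\hat{\mathbf x}\mp\mathbf 1$, which are nonzero by (4). Since the endpoints are bounded, both limits are parallel to $\hat{\mathbf x}$. Subtracting and adding them shows that $\mathbf 1$ is an eigenvector of $\mathbf M$, which is false.

This proves the claim. The adversary uses these announcements outside $\mathcal B(b)$.

**Step 2: moves from inside $\mathcal B(b)$.** Consider a maximal run of consecutive moves that start in $\mathcal B(b)$. By Step 1, its first point $(z_0,q_0,p_0)$ lies outside $\mathcal B(\kappa)$. By the symmetry $(\mathbf x,u)\mapsto(-\mathbf x,-u)$, assume $z_0\ge0$.

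Throughout the run, the adversary announces $\hat u=6z_0-\mu\in[-1,1]$, where

$$\mu=\begin{cases}1/100&\text{if }p_0>\kappa\text{ and }q_0\ge-8p_0^2,\\ 1&\text{otherwise.}\end{cases}$$

View a move as lasting time $s$, with the constant velocity (5) evaluated at its starting point. We show by induction that every move of the run has

$$-2\mu\le v\le-\mu/2.\tag{6}$$

If the earlier moves satisfy (6), then the time elapsed before the current move is at most $4b/\mu<1$, because $p$ is still in $[-b,b]$. Hence $|z-z_0|\le b$, and

$$|v+\mu|\le\kappa+6b+17b\le24b<\mu/2 .$$

This proves (6). In particular, $p$ decreases along the whole path, including its last move.

We now show that the path avoids $\mathcal B(\kappa^2)$. Only the initial portion with $p\ge-\kappa^2$ matters.

*Suppose $\mu=1/100$.* While $p\ge p_0/2>\kappa^2$, the path is outside $\mathcal B(\kappa^2)$ and $q$ increases at rate at least $p_0/2$. Reaching $p=p_0/2$ takes time at least $25p_0$, so at that moment $q\ge4p_0^2>4\kappa^2$. The rest of the portion lasts less than one time unit, during which $q$ decreases at rate at most $\kappa^2$. So $q>\kappa^2$ there.

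*Suppose $\mu=1$.* If $p_0<-\kappa$, the portion is empty. Otherwise put $P=\max\{p_0,\kappa\}$. The portion lasts at most $4P$ and has $|p|\le P$, so $q$ changes by at most $4P^2$. There are three possibilities.

- If $p_0>\kappa$, then $q_0<-8p_0^2$, so $q<-4\kappa^2$.
- If $|p_0|\le\kappa<|q_0|$, then $|q|>\kappa-4\kappa^2>\kappa^2$.
- If $|p_0|,|q_0|\le\kappa$, then $z_0>\frac16+\kappa$ and $|q|\le2\kappa$. So $z>\frac16+\kappa-8\kappa^2>\frac16+\kappa^2$.

The game therefore never enters $\mathcal B(\kappa^2)$, which gives the constant $c_1$. ∎

## B Proofs of Theorem 1 and Corollary 1

**The objectives.** Apply Lemma 2 with $u_0=0$ and $a=\frac12$. Choose a compact neighborhood $\mathcal N\subset\mathcal Q\setminus\mathcal S$ of $\Gamma$ on which

$$|\omega|\le\tfrac12,\qquad |C|\le r_0/100,\qquad\text{where } r_0=\min_{\mathcal N}\|\mathbf x\|_{\mathbf M}>0 .$$

Here $C=z+p$ is the linear form from Appendix A, which vanishes on $\Gamma$. Let $\mathcal N_0$ and $\tau$ be given by the lemma.

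Take a smooth function $\alpha$, compactly supported in $\mathcal Q$, that equals $\langle\mathbf 1,\mathbf M\mathbf x\rangle-3\omega(\mathbf x)$ near $\mathcal N$. For small $\varepsilon>0$, set $a_\pm=1\pm\varepsilon^2\alpha\in[\frac12,\frac32]$ and

$$f_\pm(\mathbf x,y)=\varepsilon\varphi_{\pm1}(\mathbf x)+\chi\big(a_\pm(\mathbf x)+|y|\big)-\tfrac12a_\pm(\mathbf x)^2.\tag{7}$$

We fix $\varepsilon$ first and $\eta_0$ afterwards. The constants in $O(\cdot)$ below depend on neither.

The functions (7) are Lipschitz. To check convexity, write

$$f_\pm=\max_{0\le\sigma\le3}\Big[\varepsilon\varphi_{\pm1}+\big(\sigma a_\pm-\tfrac12a_\pm^2\big)+\sigma|y|-\tfrac12\sigma^2\Big].$$

The term in parentheses has Hessian $O(\varepsilon^2)$, supported in $\mathcal Q$. There $\varepsilon\varphi_{\pm1}$ has Hessian at least $\varepsilon\mathbf I$. So every function in the maximum is convex for small $\varepsilon$.

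Moreover,

$$f_\pm(\mathbf x,y)\ge\varepsilon\varphi_{\pm1}(\mathbf x)+\tfrac12|y|,\qquad f_\pm(\mathbf x,0)=\varepsilon\varphi_{\pm1}(\mathbf x).\tag{8}$$

Thus both objectives are coercive. Each point of $\mathcal S\times\{0\}$ uniquely minimizes a convex combination of them, and is therefore Pareto optimal.

**The weights.** For $|y|\le1$, we have $f_\pm=\varepsilon\varphi_{\pm1}+a_\pm|y|+y^2/2$. Put $\mathbf b=\mathbf 1-\varepsilon|y|\nabla\alpha$ and $\operatorname{sign}(0)=1$. For $\mathbf x\in\mathcal N$, the gradient with weights $(\frac{1+u}2,\frac{1-u}2)$ is

$$\Big(\varepsilon(\mathbf M\mathbf x-u\mathbf b),\ \ \operatorname{sign}(y)\,(1+|y|+u\varepsilon^2\alpha)\Big).\tag{9}$$

Its squared norm is a quadratic in $u$, minimized at

$$u=\frac{\langle\mathbf b,\mathbf M\mathbf x\rangle-\alpha(1+|y|)}{\|\mathbf b\|^2+\varepsilon^2\alpha^2}=\omega(\mathbf x)+O(\varepsilon^2+|y|).\tag{10}$$

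For small $\varepsilon$ and $|y|$, this value lies in $(-1,1)$, so it is the minimum-norm weight.

**Part (a).** Start in $\mathcal N_0\times(-\eta_0,\eta_0)$. By (9), each step moves $y$ toward zero, possibly past it, by at most $2\eta_t$. Hence $|y_t|\le2\eta_0$.

The update of $\mathbf x$ has the form in Lemma 2, with $s_t=\varepsilon\eta_t$ and $\|\mathbf e_t\|=O(\varepsilon^2+\eta_0)\le\tau$. So $\mathbf x_t\in\mathcal N$ for all $t$. Lemma 1 and (8) give (a).

**Part (b).** Let $\bar{\mathbf x}$ and $\bar u$ be the averages over $t\le T$. Summing the updates of $\mathbf x$ gives

$$\mathbf M\bar{\mathbf x}-\bar u\mathbf 1=O(\eta_0)+O\big(1/(\varepsilon\eta T)\big).$$

Apply $\mathbf M^{-1}$ and then the form $C$. Since $C(\mathbf x^{\bar u})=\bar u/6$ and $|C(\bar{\mathbf x})|\le r_0/100$, we get $|\bar u|\le r_0/6$ for small $\eta_0$ and large $T$. By (8) and (4), the left side of (1) is at least

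$$\varepsilon\varphi_{\bar u}(\mathbf x_T)\ge\varepsilon\Big(\tfrac12-\tfrac16\sqrt{\tfrac{11}6}\Big)\|\mathbf x_T\|_{\mathbf M}^2\ge\tfrac14\varepsilon r_0^2 .$$

**Part (c).** In the region visited, the update is smooth on each side of $y=0$, with Jacobian $\mathbf I+O(\eta_0)$. It is thus a local diffeomorphism, and preimages of null sets are null. A countable union over $t$ gives (c). ∎

**Proof of Corollary 1.** Replace $|y|$ by $y$ in (7). The convexity argument is unchanged, and the gradients are now Lipschitz. Use the half-space $y\ge0$, on which the objectives agree with (7), and start in $\mathcal N_0\times\{0\}$. By (9), every step makes $y$ negative, and the projection resets it to zero. The argument for (a) applies with $y_t=0$. ∎

## C Proof of Theorem 2

**Part (a).** Let $F=\sum_i\lambda_if_i$, and let $\mathbf V$ minimize $F$ on the ball of radius $R$ about $\mathbf U_1$. Then $\operatorname{Gap}_R(\mathbf U)\le F(\mathbf U)-F(\mathbf V)$. The claim follows by summing

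$$\|\mathbf U_{t+1}-\mathbf V\|^2\le\|\mathbf U_t-\mathbf V\|^2-2\eta\big(F(\mathbf U_t)-F(\mathbf V)\big)+\eta^2L^2 .$$

### Hidden blocks

For part (b), and again in Appendix D, we use objectives

$$f_i(\mathbf x,\mathbf y)=\varepsilon\varphi^{(i)}(\mathbf x)+h_i(\mathbf y),\qquad \varphi^{(i)}\in\{\varphi_{+1},\varphi_{-1}\},\qquad \mathbf y_1=\mathbf 0 .$$

The variable $\mathbf y$ lies in an orthogonal sum of spaces $Y_1,Y_2,\dots$, and the iterations are divided into blocks.

During block $j$, the oracle answers as if $h_i=c_j+k_{ij}$. Here $c_j$ is a constant, and $k_{ij}$ is a maximum of finitely many affine functions of the $Y_j$-component. So only that component of $\mathbf y$ moves. Call the block *valid* if, for every $i$:

1. $k_{ij}(\mathbf 0)=0$;
2. $k_{ij}$ is nonnegative and differentiable at every point queried in the block;
3. $k_{ij}$ is negative at the point reached by the last step of the block.

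**Lemma 4 (Consistency).** Suppose there are finitely many blocks, all valid, and let $\delta>0$. The constants $c_j$ can be chosen online so that all answers are values and gradients of convex polyhedral functions $h_i$ with $h_i(\mathbf 0)=0$ and $h_i\ge-\delta$.

*Proof.* Take $c_1=0$. After block $j$, choose $c_{j+1}<c_j$ larger than $-\delta$ and larger than the final values of $c_l+k_{il}$ for all $l\le j$ and all $i$. This is possible by induction and condition 3. Define

$$h_i=\max\Big\{-\delta,\ \max_j\,(c_j+k_{ij})\Big\}.$$

At a query in block $j$, the $j$-th term is at least $c_j$. Earlier terms keep their final values, which are below $c_j$. A later term $l$ equals $c_l<c_j$. So the $j$-th term is the unique maximizer. ∎

Each $f_i$ attains its minimum, since $\varphi^{(i)}$ is coercive and $h_i$ is polyhedral and bounded below. If the ball of radius $R$ about $\mathbf U_1$ contains $\mathcal S\times\{\mathbf 0\}$, Lemma 1 gives

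$$\operatorname{Gap}_R(\mathbf U_t)\ge\tfrac\varepsilon2\min\{1,\operatorname{dist}(\mathbf x_t,\mathcal S)^2\}-\delta.\tag{11}$$

### Part (b)

We construct two kinds of valid blocks with different mean weights, and then alternate between them. Take $Y_j=\mathbb R^m\times\mathbb R^m$. Let $\mathcal P$ be the set of positive definite matrices with all entries positive.

**One-step blocks.** For $\mathbf K\in\mathcal P$, choose vectors $\boldsymbol\xi_i$ with Gram matrix $\mathbf K$, and set $k_i(\mathbf y)=\langle\boldsymbol\xi_i,\mathbf y\rangle$. All inner products are positive, so one step makes every $k_i$ negative, and the block is valid.

The full gradients have Gram matrix $\mathbf K+O(\varepsilon^2)$. The weights therefore tend to $\Lambda(\mathbf K)$ as $\varepsilon\to0$, uniformly in $\mathbf x$ and $\eta$. If $\Lambda$ is not constant on $\mathcal P$, this already gives the two kinds of blocks.

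**Three-step blocks.** Otherwise, $\Lambda$ equals some $\boldsymbol\lambda^0$ on $\mathcal P$, and $\Lambda(\mathbf K^*)\neq\boldsymbol\lambda^0$ for some positive definite $\mathbf K^*$.

Choose vectors $\boldsymbol\xi_i$ in the first factor of $Y_j$ with Gram matrix $\mathbf K^*$. They are linearly independent, so some $\mathbf v$ in that factor satisfies $\langle\boldsymbol\xi_i,\mathbf v\rangle=1$ for all $i$. Their convex hull misses the origin, so there is $N\ge1$ with

$$|\langle\boldsymbol\xi_i,\mathbf d\rangle|\le N\|\mathbf d\|^2$$

for all $i$ and all $\mathbf d$ in the hull. Let $\mathbf n_1,\dots,\mathbf n_m$ be an orthonormal basis of the second factor.

Answer the first query with the gradients $\boldsymbol\xi_i$. The $Y_j$-component moves to $-\eta\mathbf d$ for some $\mathbf d$ in the hull. For a small $\zeta>0$, let $k_i$ be the maximum of

$$\begin{aligned}
\ell_i^0(\mathbf y)&=\langle\boldsymbol\xi_i,\mathbf y\rangle,\\
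\ell_i^1(\mathbf y)&=\langle-(N+2)\mathbf d+\zeta\mathbf n_i,\ \mathbf y\rangle-\eta\|\mathbf d\|^2,\\
\ell_i^2(\mathbf y)&=\langle(N+1)\mathbf d+\zeta\mathbf v+\zeta\mathbf n_i,\ \mathbf y\rangle-\eta\|\mathbf d\|^2 .
\end{aligned}$$

If these pieces are active in this order, the first factor of $\mathbf y$ visits

$$\mathbf 0,\quad-\eta\mathbf d,\quad\eta(N+1)\mathbf d,\quad-\eta\zeta\mathbf v,$$

whatever the later weights are. The second factor stays $O(\eta\zeta)$. At $\zeta=0$, the values in units of $\eta\|\mathbf d\|^2$ are:

| Point | $\ell_i^0$ | $\ell_i^1$ | $\ell_i^2$ |
|---|---|---|---|
| $\mathbf 0$ | $0$ | $-1$ | $-1$ |
| $-\eta\mathbf d$ | at most $N$ | $N+1$ | negative |
| $\eta(N+1)\mathbf d$ | at most $N(N+1)$ | negative | $N(N+2)$ |

The strict inequalities persist for a small $\zeta$ that is independent of $\eta$ and $\mathbf d$. So the pieces are indeed uniquely active in the stated order, with nonnegative values. At the final point, $\ell_i^0=-\eta\zeta$ and the other two pieces are negative. The block is valid.

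In the last two steps, the full gradients are linearly independent because of the $\mathbf n_i$. They have positive inner products when $\zeta$ and $\varepsilon$ are small. So these steps use the weights $\boldsymbol\lambda^0$. As $\varepsilon\to0$, the mean weights of the block tend to $\frac13(\Lambda(\mathbf K^*)+2\boldsymbol\lambda^0)$, which differs from the weights $\boldsymbol\lambda^0$ of a one-step block.

**Steering.** Repeat each one-step block three times. In either case, we now have two patterns of three steps whose limiting mean weights differ in some coordinate $i_0$.

Give objective $i_0$ the core $\varphi_{+1}$, and give all others $\varphi_{-1}$. Then $\mathbf x$ moves by $-\varepsilon\eta\nabla\varphi_u(\mathbf x)$, where $u=2\lambda_{i_0}-1$. Write the two limiting mean values of $u$ as $u_0\pm a$. Apply Lemma 2 with a compact $\mathcal N\subset\mathcal Q\setminus\mathcal S$ on which $|\omega-u_0|\le a$, and start in $\mathcal N_0$.

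Group the patterns into phases of $J$ patterns each. In a phase starting at $\mathbf x\in\mathcal N$, mix the two patterns so that the limiting mean of $u$ is within $2a/J$ of $\omega(\mathbf x)$. The phase moves $\mathbf x$ by

$$3J\varepsilon\eta\,\big(\omega(\mathbf x)\mathbf 1-\mathbf M\mathbf x+\mathbf e\big),\qquad \|\mathbf e\|\le O(1/J)+o_{\varepsilon\to0}(1)+O(J\varepsilon\eta).$$

Choose $J$ large, then $\varepsilon$ small, then $\eta_0$ small. By Lemma 2, every phase starts in $\mathcal N$. All iterates are within $O(J\varepsilon\eta_0)$ of $\mathcal N$, so they stay a fixed distance from $\mathcal S$.

Now (11), with $R=5$ and small $\delta$, proves (b). At most $T$ blocks are needed, and all slopes are bounded in terms of $\Lambda$ alone. ∎

## D Proof of Theorem 3

The class of $\theta$-descent methods is invariant under translation and under rescaling of the variables and objectives. We may therefore take $L=2$, $R=3$ and $\mathbf U_1=(\mathbf 1,\mathbf 0)$. By (4), the ball contains $\mathcal S\times\{\mathbf 0\}$.

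With $\kappa$ from Lemma 3, set

$$\gamma=\kappa\sqrt{\theta/8},\qquad \varepsilon=\gamma\sqrt\theta/10,\qquad\text{so that}\qquad 49\varepsilon^2\le\theta\gamma^2/2 .$$

Use the cores $\varphi_{+1},\varphi_{-1}$ and one-step blocks, each in a fresh plane with orthonormal basis $\mathbf n,\mathbf n'$. Let $\hat u$ be the announcement of Lemma 3 at the current $\mathbf x_t$. Take $k_\pm(\mathbf y)=\langle\boldsymbol\xi_\pm,\mathbf y\rangle$, where

$$\boldsymbol\xi_+=\frac{1-\hat u}2\,\mathbf n+\gamma\mathbf n',\qquad \boldsymbol\xi_-=-\frac{1+\hat u}2\,\mathbf n+\gamma\mathbf n' .$$

The resulting objectives are $2$-Lipschitz. If the method chooses the weights $(\frac{1+u}2,\frac{1-u}2)$, then

$$-\mathbf D_t=\big(\varepsilon\nabla\varphi_u(\mathbf x_t),\ \ w\mathbf n+\gamma\mathbf n'\big),\qquad w=\frac{u-\hat u}2 .$$

The core contributes at most $49\varepsilon^2$ in absolute value to $\langle\mathbf D_t,\mathbf G_\pm\rangle$.

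**The weights are forced.** One of the numbers $w\langle\boldsymbol\xi_\pm,\mathbf n\rangle$ is nonpositive. The descent condition for that objective gives

$$\theta w^2\le\theta\|\mathbf D_t\|^2\le49\varepsilon^2+\gamma^2\le2\gamma^2 .$$

Hence $|u-\hat u|\le\kappa$. Whatever step the method chooses, $\mathbf x_t$ makes a legal move in the game of Lemma 3.

**The block is valid.** For both objectives, the descent condition gives

$$\langle\boldsymbol\xi_\pm,\ w\mathbf n+\gamma\mathbf n'\rangle\ge\theta\gamma^2-49\varepsilon^2>0 .$$

So every positive step makes both $k_\pm$ negative.

By Lemma 4, the answers come from one pair of convex functions. Since the method is deterministic, it produces the same iterates on that pair. Lemma 3 gives $\operatorname{dist}(\mathbf x_t,\mathcal S)\ge c_1$. Taking $\delta=\varepsilon c_1^2/4$ in (11) yields

$$\operatorname{Gap}_R(\mathbf U_t)\ge\frac{\varepsilon c_1^2}4=\frac{\kappa c_1^2}{40\sqrt8}\,\theta .\qquad∎$$

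## E Proof of Theorem 4

### Upper bound

We always have $\operatorname{Gap}_R(\mathbf U_1)\le LR$. Put $g_0=(2H\eta^\nu)^{1/(1-\nu)}$. If $\|\mathbf D_t\|\ge g_0$, then (3) and the Hölder condition give

$$f_i(\mathbf U_{t+1})\le f_i(\mathbf U_t)-\eta\|\mathbf D_t\|^2+H(\eta\|\mathbf D_t\|)^{1+\nu}\le f_i(\mathbf U_t)-\tfrac\eta2\|\mathbf D_t\|^2.\tag{12}$$

Let $t_*$ be the first $t\le T$ with $\|\mathbf D_t\|<g_0$, or $T$ if there is none. Let $\mathbf V$ attain $g=\operatorname{Gap}_R(\mathbf U_{t_*})$, and assume $g>0$.

For $t<t_*$, inequality (12) gives $f_i(\mathbf U_t)-f_i(\mathbf V)\ge g+\frac\eta2\|\mathbf D_t\|^2$ for all $i$. By convexity,

$$\|\mathbf U_{t+1}-\mathbf V\|^2\le\|\mathbf U_t-\mathbf V\|^2-2\eta g .$$

If $t_*=T$, this gives $g\le R^2/(2\eta(T-1))\le R^2/(\eta T)$. Otherwise $g\le\|\mathbf D_{t_*}\|\,\|\mathbf U_{t_*}-\mathbf V\|\le g_0R$. This proves the upper bound.

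### Lower bound

Duplicating objectives and adding unused variables do not change the method, so take $m=2$ and $n=4$.

**The first term.** Let both objectives be the same linear function, with slope $s=\min\{L,R/(2\eta T)\}$. The iterates travel at most $R/2$, so all gaps are at least $sR/2$.

**Keeping away from the kink.** For the second term, run the instance (7) with a constant step $\eta'\le\eta_0$, starting from $y_1=\eta'/2$. We claim that $r_t=|y_t|/\eta'$ stays in $[\frac14,\frac34]$.

Put $\beta_t=\varepsilon^2u_t\alpha(\mathbf x_t)$. While $r_t\le\frac34$, the step crosses zero, and (9) gives

$$r_{t+1}=1+\beta_t-(1-\eta')r_t .$$

Let $r_t^*=(1+\beta_t)/(2-\eta')$. For small $\varepsilon$ and $\eta_0$, we have $|r_t^*-\frac12|\le\frac18$.

By (10), $u$ is a Lipschitz function of $(\mathbf x,|y|)$, uniformly in $\varepsilon$. Both arguments change by $O(\eta')$ in one step, so $|r_{t+1}^*-r_t^*|=O(\varepsilon^2\eta')$. Therefore

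$$|r_{t+1}-r_{t+1}^*|\le(1-\eta')\,|r_t-r_t^*|+O(\varepsilon^2\eta').$$

For small $\varepsilon$, induction gives $|r_t-r_t^*|\le\frac18$, which proves the claim. From now on, $\varepsilon$ is fixed.

**Smoothing.** In (7), replace $|y|$ by $2y^2/\eta'+\eta'/8$ on $|y|\le\eta'/4$. The objectives remain convex, and the iterates are unchanged. The values on $\mathcal S\times\{0\}$ increase by at most $3\eta'/8$.

After decreasing $\eta_0$ if necessary, there are absolute constants $L_0,R_0,C_0,c_0>0$ such that:

- the objectives are $L_0$-Lipschitz;
- their gradients are $(C_0/\eta')$-Lipschitz;
- $\operatorname{Gap}_{R_0}(\mathbf U_t)\ge c_0$ for all $t$.

**Scaling.** Given $\eta\le R/L$, choose

$$s=\min\Big\{L,\ \frac{\eta_0L_0}{R_0}L,\ \frac12\big(H(\eta/C_0)^\nu\big)^{1/(1-\nu)}\Big\},\qquad \eta'=\frac{\eta sR_0}{L_0R}\le\eta_0 .$$

Replace each smoothed objective $f$ by

$$\mathbf U\mapsto\frac{sR}{L_0R_0}\,f\Big(\frac{R_0}R\mathbf U\Big).$$

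Step $\eta$ on the new instance corresponds to step $\eta'$ on the old one. The new objectives are $s$-Lipschitz and have $(C_0/\eta)$-Lipschitz gradients. Hence their gradients at distance $d$ differ by at most

$$\min\{2s,\ C_0d/\eta\}\le(2s)^{1-\nu}(C_0/\eta)^\nu d^\nu\le Hd^\nu ,$$

so the instance belongs to the class. All its gaps are at least $c_0sR/(L_0R_0)$, which is of order $R\min\{L,(H\eta^\nu)^{1/(1-\nu)}\}$.

Taking the larger of this bound and the bound from the linear instance completes the proof. ∎
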